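# The Pseudofractal Web Has the Worst Second-Order Coherence Scaling Among Self-Similar Degree-Doubling Webs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order coherence $H_{\rm SO}$ of a network is the steady-state variance of double-integrator consensus under white noise. On the pseudofractal scale-free web (PSFW) with $N$ vertices it grows as $N^{\log_3 4-1}$, which has been attributed to scale-free, small-world and loopy structure. We ask how the PSFW ranks among networks with the same statistics. We study *doubling webs*, grown from a triangle by joining new vertices to both ends of existing edges so that every old degree doubles at each step. The webs we construct have exactly the degree sequence, joint degree matrix, clustering coefficients, diameter and set of cycle lengths of the PSFW. Call a doubling web *self-similar* if the number of vertices an edge receives depends only on its type and age. We prove that every self-similar doubling web other than the PSFW has a strictly smaller coherence exponent. Every exponent in $[0,\log_3 4-1]$ occurs, and an explicit rule gives bounded coherence. Without self-similarity, $1/48\le H_{\rm SO}\le 2N/9$ always holds, and at each size every order of magnitude in this range occurs.

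## I. Introduction

Consensus protocols let a group of agents agree on a position or a clock value using only local information. Under persistent noise the agents fluctuate around their average, and the size of these fluctuations is measured by the network coherence [2]. A basic design problem is to identify the features of the communication graph that keep this quantity small as the network grows.

For second-order dynamics, Xu, Wu, Zhang, Zhang, Kan and Chen [1] computed the coherence of the PSFW [4] exactly and found the scaling $N^{\log_3 4-1}\approx N^{0.26}$. They compared it with Sierpiński gaskets, Koch networks and Farey graphs, whose coherence is at least linear. They concluded that scale-free, small-world and loopy structure together account for the sublinear growth.

Each of these comparison graphs lacks one of the three properties. This leaves a natural question. *Among networks with the same degrees, degree correlations, clustering, diameter and cycle lengths, is the PSFW good, typical or bad?* We answer it within a class suggested by the construction of the PSFW. We keep the requirement that all degrees double at each step, but allow the new vertices to be spread unevenly over the edges. Our results are as follows.

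First, every such doubling web satisfies $1/48\le H_{\rm SO}\le 2N/9$ (Theorem III.2).

Then, we treat self-similar doubling webs, in which the growth of an edge depends only on its age and on which of three types it has. In this class the PSFW is the unique web with the largest coherence exponent (Theorem IV.5). Every smaller nonnegative exponent occurs, and a rule built from the tribonacci numbers has bounded coherence (Theorem IV.6).

Finally, we drop self-similarity and realize, at each size, every order of magnitude from $1$ to $N$ (Theorem V.1). All the constructed webs agree with the PSFW in the five statistics named in the question.

## II. Preliminaries

In this section, we fix notation, recall the consensus problem, and review earlier work.

### A. Graphs, Laplacian Matrices and Power Series

Let $G$ be a connected simple graph on $N$ vertices, with Laplacian $\mathbf L$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Its *joint degree matrix* records the number of edges between vertices of each pair of degrees. The energy of a function $f$ on the vertices is
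$$\mathcal E(f)=f^\top\mathbf Lf=\sum_{\text{edges }uv}(f(u)-f(v))^2 .$$
The function is *harmonic* at $v$ if $(\mathbf Lf)(v)=0$. Effective conductances are taken with unit conductance on each edge.

We write $x\asymp y$ if $x/y$ lies between two positive constants. For power series, $A\succeq B$ means that $A-B$ has nonnegative coefficients. If $A\succeq0$ and $x>0$, we allow $A(x)=\infty$. We use Pringsheim's theorem [14]: a series with nonnegative coefficients and finite radius of convergence $r>0$ is singular at $z=r$.

### B. Noisy Second-Order Consensus Dynamics

Positions $x_1$ and velocities $x_2$ evolve by
$$\dot x_1=x_2,\qquad \dot x_2=-\mathbf Lx_1-\mathbf Lx_2+w,$$
where $w$ is standard white noise. The coherence is the steady-state variance of the deviation of a position from the mean position, averaged over the vertices. It equals [1], [2]
$$H_{\rm SO}(G)=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i^2}.\tag{1}$$
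Smaller values mean greater robustness.

### C. Related Work

Coherence was introduced in [2]. Patterson and Bamieh [3] showed that fractal dimension does not determine its scaling. The PSFW has bounded first-order coherence [5], and its second-order coherence was found in [1]. Bounded second-order coherence is in itself not new, since stars and expanders have it. The generalized webs of [6] attach several vertices to each edge, which changes the degree exponent.

It is also known that the degree sequence alone does not determine diffusive behavior. Examples include the flowers of [7], the networks of [8], and the two networks of [9], which have different spectral dimensions. In these examples the clustering or the distances change as well. In the other direction, numerical studies indicate that degree correlations and clustering reproduce many global properties of real networks [10], and that degree correlations largely reproduce the spectral scaling of certain evolved networks [11]. We know of no earlier determination of the range of coherence in a class where all these statistics are fixed, nor of the extremal property of the PSFW proved here.

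Several of our tools are standard. The proof of Theorem III.2 is a flow argument in the spirit of [12]. The expansion in Lemma III.3 is the usual hierarchical expansion of a Green function, as in [13]. We also use singularity analysis [14] and expansions in a noninteger base [15].

## III. Network Coherence in Doubling Webs

In this section, we define doubling webs and prove bounds that hold for all of them.

### A. Network Construction and Properties

To *attach* a vertex to an edge is to add a new vertex adjacent to the two ends of that edge. The ends are the *anchors* of the vertex, and the edge *receives* it.

**Definition III.1.** A *doubling web* is a sequence $G_0\subset G_1\subset\cdots$ in which $G_0$ is a triangle and $G_t$ is obtained at step $t$ by attaching vertices to edges of $G_{t-1}$, so that the degree of every vertex of $G_{t-1}$ doubles. An edge may receive any number of vertices, including none.

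The PSFW is the case in which every edge receives one vertex at every step. We call the vertices of $G_0$ *hubs* and its edges *sides*, and regard them as created at step $0$. A vertex born at step $t$ has *age* $n-t$ in $G_n$.

A doubling web is *full* if it has subgraphs $G'_t\subset G_t$ such that $G_0'=G_0$ and $G'_t$ is obtained from $G'_{t-1}$ by attaching one vertex to each edge of $G'_{t-1}$ created at step $t-1$. The PSFW is full, and so is every web constructed below.

**Lemma III.1.** *In every doubling web, $G_n$ is planar and has $N_n=(3^{n+1}+3)/2$ vertices and $E_n=3^{n+1}$ edges. Its degree sequence and joint degree matrix are those of the PSFW, and every vertex of degree $d$ has clustering coefficient $2/d$. If the web is full, then $G_n$ has diameter $n+1$ and its set of cycle lengths is $\{3,4,\dots,3\cdot2^n\}$.*

*Proof.* Attaching a vertex preserves planarity. Step $t$ raises the degree sum of the old vertices by $2E_{t-1}$, so it adds $E_{t-1}=3^t$ vertices. A vertex born at step $t$ has degree $2^{n-t+1}$ in $G_n$ and gains $2^{r-t}$ neighbors at each step $r>t$. Non-hub vertices born at the same step are nonadjacent. These facts determine the degrees and the joint degree matrix. By induction, a vertex of degree $d$ lies in $d-1$ triangles, which gives its clustering coefficient.

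Every vertex of $G_n$ is in or adjacent to $G_{n-2}$, and $G_0,G_1$ have diameters $1,2$. As in [6], the diameter is therefore at most $n+1$. In a full web, name the hubs $v_{-1},v_0,v_1$, and choose $v_{\pm(i+1)}$ attached to $v_{\pm i}v_{\pm(i-1)}$ at step $i$. Two of these vertices are adjacent exactly when their indices differ by $1$ or $2$. Hence $v_{-n-1}$ and $v_{n+1}$ are at distance $n+1$ in this subgraph. Attaching the remaining vertices does not change existing distances.

A cycle of length $\ell>6$ in $G_n$ has at most $\ell/2$ vertices born at step $n$, and bypassing them gives a cycle in $G_{n-1}$. By induction, $\ell\le3\cdot2^n$. Conversely, the edges of $G'_t$ created at step $t$ form a cycle of length $3\cdot2^t$. In $G'_{t+1}$, any number of them can be replaced by paths of length two. ∎

### B. General Bounds for Network Coherence

**Theorem III.2.** *Every doubling web satisfies $\frac1{48}\le H_{\rm SO}(G_n)\le\frac29N_n$.*

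*Proof.* The nonzero eigenvalues have mean $2E_n/(N_n-1)<4$. By convexity, $H_{\rm SO}\ge(N_n-1)/(32N_n)\ge1/48$.

For the upper bound, let $\pi_t$ be the distribution on $G_t$ proportional to the degree $d_t$ in $G_t$. Draw $X_n$ from $\pi_n$. Given $X_t$, put $X_{t-1}=X_t$ if $X_t\in G_{t-1}$, and otherwise let $X_{t-1}$ be a uniformly random anchor of $X_t$. If $X_t$ has law $\pi_t$, then
$$\Pr(X_{t-1}=v)=\frac{2d_{t-1}(v)}{2E_t}+d_{t-1}(v)\cdot\frac{2}{2E_t}\cdot\frac12=\pi_{t-1}(v).$$
So every $X_t$ has law $\pi_t$, and
$$\mathbb E\,(f(X_r)-f(X_{r-1}))^2=\frac{\mathcal E_r(f)}{2\cdot3^{r+1}},$$
where $\mathcal E_r$ is the energy on the edges created at step $r$. All degrees are at least $2$, so $\|f\|^2\le3^{n+1}\,\mathbb Ef(X_n)^2$.

Suppose that $f$ vanishes on $G_t$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb Ef(X_n)^2\le\mathcal E(f)\sum_{r>t}\frac1{2\cdot3^{r+1}}\le\frac{\mathcal E(f)}{4\cdot3^{t+1}}.$$
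By the min–max principle, $\lambda_{N_t+1}\ge4\cdot3^{t-n}$ for $0\le t<n$.

If instead the values of $f$ at the hubs sum to zero, then $\mathbb Ef(X_0)^2=\mathcal E_0(f)/9$. The same argument gives $\mathbb Ef(X_n)^2\le(\frac19+\frac1{12})\mathcal E(f)$, so $\lambda_2\ge\frac{12}7\,3^{-n}$. Hence
$$\sum_{i\ge2}\lambda_i^{-2}\le9^n\Big(\frac{49}{72}+\sum_{t\ge0}\frac{3^{t+1}}{16\cdot9^t}\Big)<9^n<\frac49N_n^2,$$
and (1) completes the proof. ∎

Sharper estimates require more structure. A vertex is a *child* of a non-hub vertex $v$ if it is attached to an edge joining $v$ to an anchor of $v$. This makes the non-hub vertices a forest. The *branch* $P_v$ consists of $v$ and its descendants in $G_n$, and its age is that of $v$. Its only outside neighbors are the two anchors of $v$, each of which is a hub or an ancestor of $v$.

Let $h_v$ equal $1$ at $v$, vanish outside $P_v$, and be harmonic on $P_v\setminus\{v\}$. Then $0\le h_v\le1$ and $K_v:=\mathcal E(h_v)\ge2$.

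**Lemma III.3.** *Suppose that $n\ge1$ and that an automorphism of $G_n$ permutes the hubs cyclically. Let $\Gamma$ be the effective conductance between two hubs through their side and the branches attached to it. Then*
$$\frac23\sum_v\frac{\|h_v\|^4}{K_v^2}\le2N_nH_{\rm SO}(G_n)\le10\sum_w\frac{|P_w|^2}{K_w}\sum_{v:\,w\in P_v}\frac1{K_v}+\frac{N_n^2}{4\Gamma^2},\tag{2}$$
*where $v$ and $w$ range over non-hub vertices.*

*Proof.* Let $\mathbf L_0$ be $\mathbf L$ with the rows and columns of the hubs deleted, and let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues. The vector $\mathbf Lh_v$ is supported on $v$ and its anchors. If $w\ne v$ is not an ancestor of $v$, then $h_w$ vanishes there. So the $h_v$ form an $\mathbf L_0$-orthogonal basis, and
$$\mathbf L_0^{-1}=\sum_v\frac{h_vh_v^\top}{K_v},\qquad \operatorname{tr}\mathbf L_0^{-2}=\sum_{v,w}\frac{\langle h_v,h_w\rangle^2}{K_vK_w}.$$
Branches are nested or disjoint, and $\langle h_v,h_w\rangle\le|P_w|$. The trace is thus at least the sum on the left of (2), and at most twice the double sum on the right.

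Interlacing gives $\lambda_i\le\mu_i\le\lambda_{i+3}$. The matrix $\mathbf L_0$ consists of three equal blocks, so $\mu_1=\mu_2=\mu_3$. Therefore
$$\sum_{i\ge2}\lambda_i^{-2}\ge\tfrac23\operatorname{tr}\mathbf L_0^{-2},\qquad\sum_{i\ge4}\lambda_i^{-2}\le\operatorname{tr}\mathbf L_0^{-2}.$$

It remains to treat $\lambda_2$ and $\lambda_3$. Write a function of mean zero as $f=f_0+f_1$, where $f_0$ vanishes at the hubs and $f_1$ is harmonic elsewhere. Then $\mathcal E(f)=\mathcal E(f_0)+\mathcal E(f_1)$. The extreme values of $f_1$ are attained at hubs, so they differ by at most $\sqrt{\mathcal E(f_1)/\Gamma}$. If $c$ is their midpoint, then
$$\|f\|\le\|f-c\|\le\sqrt{\mathcal E(f_0)/\mu_1}+\sqrt{N_n\mathcal E(f_1)/(4\Gamma)}.$$
Hence $1/\lambda_2\le1/\mu_1+N_n/(4\Gamma)$, and so $\lambda_2^{-2}+\lambda_3^{-2}\le4\operatorname{tr}\mathbf L_0^{-2}+N_n^2/(4\Gamma^2)$. ∎

## IV. Network Coherence in Self-Similar Doubling Webs

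In this section, we study doubling webs in which, as in the PSFW, all branches grow in the same way.

### A. Network Construction and Properties

Orient the sides cyclically, and orient every other edge from the new vertex to its anchor. Suppose that $w$ is attached to an edge with tail $p$ and head $q$. We call $p$ its *tail anchor* and $q$ its *head anchor*. We give the edge $wp$ *type a* and the edge $wq$ *type b*. The sides have *type c*.

A *rule* consists of three sequences of nonnegative integers $a_j,b_j,c_j$, $j\ge1$. Exactly $j$ steps after its creation, an edge receives $a_j$, $b_j$ or $c_j$ vertices, according to its type. The rule is *admissible* if it generates a doubling web, and that web is then called *self-similar*. The PSFW has $a_j=b_j=c_j=1$.

Let $A,B,C$ be the generating functions of the three sequences, and put
$$S=A+B=\sum_jS_jz^j,\qquad U=A-B,\qquad F=\frac{2z}{1-2z}.$$

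**Lemma IV.1.** *A rule is admissible if and only if*
$$S(1+U)=F(1-B),\tag{3}$$
$$(1-3z)C=z(1-S).\tag{4}$$
*For an admissible rule, every $c_j$ is odd, $c_j\le2^{j-1}$, $S_j\le2^j$, and $B(1/2)\le1$. Moreover, $a_1=b_1=c_1=1$ and $S_2=2$. In particular, the web is full.*

*Proof.* Let $Y_j$ and $Z_j$ count the neighbors that the tail anchor and the head anchor of $v$ gain in $P_v$ exactly $j$ steps after the birth of $v$. Both anchors are heads of the edges created with $v$. The generating functions therefore satisfy $Y=1+AZ$ and $Z=1+BZ$, that is,
$$Y=\frac{1+U}{1-B},\qquad Z=\frac1{1-B}.$$
Doubling means that each vertex gains $2^j$ neighbors at age $j\ge1$. For non-hubs and hubs, respectively, this says
$$SY=F,\qquad C(Y+Z)=F.\tag{5}$$
The first equation is (3). Given (3), the identity $(1-S)(2+U)=2(1-B)-S(1+U)$ yields
$$(1-S)(Y+Z)=2-F=F\,\frac{1-3z}z .$$
So the second equation in (5) is then equivalent to (4).

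Modulo $2$, equation (3) reads $S(1+S)\equiv0$. Since $1+S$ is invertible, every $S_j$ is even. Equation (4) says
$$c_1=1,\qquad c_{j+1}=3c_j-S_j,\tag{6}$$
so every $c_j$ is odd. From (5) we get $S_j\le2^j$, $2c_j\le2^j$ and $Z_j\le2^{j+1}$. Thus $Z=\sum_mB^m$ converges on $[0,1/2)$, which forces $B(1/2)\le1$.

Finally, write (3) as $S+A^2-B^2=F(1-B)$ and compare coefficients. This gives $S_1=2$.

- If $(a_1,b_1)=(0,2)$, then $S_2=4$, and (6) gives $c_3=-1$.
- If $(a_1,b_1)=(2,0)$, then $S_2=0$, $S_3=8$ and $S_4=-2a_3$. Hence $a_3=S_4=0$. It follows that $S_5=0$ and $S_6=64$, and (6) gives $c_7=-37$.

Both cases are impossible. So $a_1=b_1=1$, and then $S_2=2$. ∎

Since $B=(S-U)/2$, equation (3) can also be written as
$$(1-z)S-2z=U\big(z-(1-2z)S\big).\tag{7}$$

### B. Scalings for Network Coherence

#### 1) Recursive Relations for Conductances

Fix an admissible rule. Let $\kappa_j$ be the conductance between the anchors of a branch of age $j$, measured through that branch. The series and parallel laws give
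$$\alpha_j=1+\sum_{i=1}^ja_i\kappa_{j-i},\qquad\beta_j=1+\sum_{i=1}^jb_i\kappa_{j-i},\qquad\frac1{\kappa_j}=\frac1{\alpha_j}+\frac1{\beta_j}.\tag{8}$$
Here $\alpha_j$ and $\beta_j$ are the conductances of the two edges from the root of the branch to its anchors, each taken with the branches attached to it. A vertex $v$ of age $j$ has $K_v=K_j:=\alpha_j+\beta_j$. All these sequences are nondecreasing, since adding edges cannot lower a conductance.

**Lemma IV.2.** *For every admissible rule and $n\ge1$, with absolute constants,*
$$H_{\rm SO}(G_n)\asymp\sum_{j=0}^{n-1}\frac{3^j}{K_j^2}.\tag{9}$$

*Proof.* Let $M_j$ be the size of a branch of age $j$. Counting the non-hub vertices over one side of $G_{j+1}$ gives
$$\sum_{i=1}^{j+1}c_iM_{j+1-i}=\frac{3^{j+1}-1}2\ge3^j .$$
As $c_1=1$, we have $M_j\le3^{j+1}/2$. As $c_i\le2^{i-1}$, the terms with $i\ge7$ total less than $3^j/2$, and the others total at most $63M_j$. So $M_j\asymp3^j$.

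There are $3^{n-j}$ vertices of each age $j<n$, and the ancestors of a vertex have distinct ages. Put $y_j=3^{j/2}/K_j$. The double sum in (2) is at most a constant times
$$3^n\sum_{j\le l<n}3^{-(l-j)/2}y_jy_l=O\Big(3^n\sum_{j<n}y_j^2\Big).\tag{10}$$
By (6), $c_i\ge S_i/3$, so $\Gamma=1+\sum_{i\le n}c_i\kappa_{n-i}\ge K_{n-1}/3$. The last term of (2) is thus $O(3^ny_{n-1}^2)$. This proves the upper bound.

For the lower bound, consider the function that is harmonic on a branch of age $j$ and equals $1$ at its tail anchor and $0$ at its head anchor. Let $m_j$ be its sum over the branch. Exchanging the boundary values gives the sum $M_j-m_j$. Since $a_1=1$, for $j\ge1$ the tail anchor is also the head anchor of a sub-branch of age $j-1$. The maximum principle gives $m_j\ge M_{j-1}-m_{j-1}$.

A vertex $v$ is the tail anchor of all its children. If it has age $j\ge2$, then
$$\sum_uh_v(u)=1+\sum_{i=1}^jS_im_{j-i}\ge2(m_{j-1}+m_{j-2})\ge2M_{j-2}.$$
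By Cauchy–Schwarz, $\|h_v\|^2\ge4M_{j-2}^2/M_j=\Omega(3^j)$. For $j<2$ we use $\|h_v\|\ge1$. The left side of (2) now gives the claim. ∎

For the PSFW, (8) gives $K_j=2(3/2)^j$, and (9) recovers the scaling $N_n^{\log_34-1}$ of [1]. In general, the growth of $K_j$ can be estimated from
$$\Phi(x)=\frac1{A(x)}+\frac1{B(x)},\qquad\text{where }1/\infty=0 .$$

**Lemma IV.3.** *Fix an admissible rule and $0<x<1$.*

*(i) If $\Phi(x)<1$, then $K_j\ge\kappa_j=\Omega(y^{-j})$ for some $0<y<x$.*

*(ii) If $\Phi(x)=1$ and $A,B$ converge at some point beyond $x$, then $K_j\asymp\kappa_j\asymp x^{-j}$.*

*Proof.* (i) Choose $I$ and $y<x$ such that
$$\Big(\sum_{i\le I}a_iy^i\Big)^{-1}+\Big(\sum_{i\le I}b_iy^i\Big)^{-1}\le1 .$$
Choose $\varepsilon>0$ with $\kappa_j\ge\varepsilon y^{-j}$ for $j<I$. By (8), this inequality extends to all $j$ by induction.

(ii) Put $u_j=\kappa_jx^j$, and let $u_j^-$ and $u_j^+$ be the minimum and maximum of $u_0,\dots,u_j$. We have $u_j^+\ge1/2$ and $a_1=b_1=1$, and the tails of $A(x)$ and $B(x)$ decay geometrically. So there are summable sequences $0\le\delta_j<1$ and $\varepsilon_j\ge0$ such that, for $j\ge1$,
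$$(1-\delta_j)A(x)\,u^-_{j-1}\le\alpha_jx^j\le(1+\varepsilon_j)A(x)\,u^+_{j-1},$$
and the same holds for $\beta_j$ and $B$. As $\Phi(x)=1$, it follows that $(1-\delta_j)u^-_{j-1}\le u_j\le(1+\varepsilon_j)u^+_{j-1}$. Hence $u_j\asymp1$, and then $\alpha_j\asymp\beta_j\asymp x^{-j}$. ∎

#### 2) Explicit Solutions of the Doubling Equations

Equations (3) and (4) are easy to solve in integer power series. The difficulty is to make every coefficient nonnegative.

**Lemma IV.4.** *Let $s=\sum_{i\ge0}s_iz^i$ have nondecreasing integer coefficients with $s_0=1$. Put $\nu=2+2(2z-1)s$, so that $\nu_0=0$ and $\nu_i=4s_{i-1}-2s_i\le2s_i$ for $i\ge1$. Suppose that $\nu\succeq0$ and that, for some $k\ge1$,*
$$\nu\succeq2z+4z^k(\nu+s)+8z^{2k}.\tag{11}$$
*Define*
$$V=z^k(1-z)s,\qquad D=1-z+2(1-2z)V,\qquad T=\frac{z(1+V)}D .$$
*Then*
$$A=T+V,\qquad B=T-V,\qquad C=\frac{z(1+2V)}D\tag{12}$$
*is an admissible rule, and $c_j$ is nondecreasing. If $0<x<1$, $V$ converges beyond $x$, and $D(x)>0$, then $A$ and $B$ converge beyond $x$.*

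*Proof.* The series in (12) have integer coefficients and no constant term. They satisfy (7) and (4) by substitution, with $S=2T$ and $U=2V$. We must check their signs.

Put $R=z^k(\nu-2)$, so that $D=(1-z)(1-R)$. Clearing denominators verifies that
$$C=\frac z{1-z}\Big(1+\frac{2z^{k+1}s}{1-R}\Big),\qquad B=\frac z{1-z}+\Big(\frac{1+z}{2(1-z)}+V\Big)\frac R{1-R}.\tag{13}$$
Let $J=1-2z^k$ and $Q=z^k\nu J+4z^{2k}$. Then $(1-R)J=1-Q$, and $Q\succeq0$ by (11). Also $2s\succeq\nu\succeq4z^ks$, so $sJ\succeq0$. Therefore $s/(1-R)=sJ/(1-Q)\succeq0$. By (13), the $c_j$ are positive and nondecreasing.

Next, (11) and $z^ks\succeq V\succeq0$ give
$$QJ=z^k\big(\nu-4z^k\nu+4z^{2k}\nu+4z^k-8z^{2k}\big)\succeq2z^{k+1}+4z^kV .$$
Consequently,
$$\frac R{1-R}=-2z^k+\frac{QJ}{1-Q}\succeq-2z^k(1-z)+4z^kV .$$
The factor multiplying this series in (13) has nonnegative coefficients and constant term $1/2$. Hence
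$$B\succeq\frac z{1-z}-z^k(1+z)-2z^kV+2z^kV\succeq0,$$
and $A=B+2V\succeq0$.

Finally, $D$ is positive up to $1/2$ and decreasing after $1/2$, wherever $V$ converges. So $D(x)>0$ makes $z(1+V)/D$ analytic along $[0,x]$. Since $T\succeq0$, Pringsheim's theorem gives the last claim. ∎

**The tribonacci rule.** Take $k=8$ and
$$s=\frac1{1-z-z^2-z^3}=1+z+2z^2+4z^3+7z^4+\cdots .$$
Then $\nu=2z+2z^4s$. The number $s_i$ counts compositions of $i$ into parts $1,2,3$, so $s_{i+4}\ge s_4s_i=7s_i$. Thus
$$\nu_{i+8}=2s_{i+4}\ge14s_i\ge4(\nu_i+s_i)+2s_i .$$
As $2s_8\ge8$, condition (11) holds. The resulting rule has rational generating functions and begins as follows.

| $j$ | 1–7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| $a_j$ | 1 | 2 | 0 | 3 | 5 | 8 | 16 |
| $b_j$ | 1 | 0 | 0 | 1 | 1 | 2 | 4 |
| $c_j$ | 1 | 1 | 1 | 3 | 5 | 9 | 17 |

#### 3) Extremality of the PSFW and the Range of Exponents

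**Theorem IV.5.** *For every admissible rule other than the PSFW rule, there is an $\varepsilon>0$, depending on the rule, such that*
$$H_{\rm SO}(G_n)=O\big(N_n^{\log_34-1-\varepsilon}\big).$$

*Proof.* Put $x=2/3$. By (9), it suffices to prove that $K_j=\Omega(y^{-j})$ for some $y<x$.

*Case 1: $B(x)>1$.* By Lemma IV.3(i), it is enough to show that $\Phi(x)<1$. Every $c_j$ is odd and nonnegative, so $C\succeq z/(1-z)$. For $1/3<z<1/2$, equation (4) gives
$$S(z)=1+\frac{3z-1}z\,C(z)\ge\frac{2z}{1-z}.$$
Thus $S(1/2)\ge2$. Since $B(1/2)\le1$, we get $A(1/2)\ge1$, and so $A(x)>1$. If either $A(x)$ or $B(x)$ is infinite, then $\Phi(x)<1$.

Suppose that both are finite. From (6) and $c_j\le2^{j-1}$ we get $c_j=\sum_{i\ge j}3^{j-1-i}S_i$, so $C(x)$ is finite too. If $C=z/(1-z)$, then (4) gives $S=2z/(1-z)$ and (7) gives $U=0$. This is the PSFW rule, which is excluded. Hence $C(x)>2$. Evaluating (4) and (7) at $x$ yields
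$$S(x)=1+\tfrac32C(x)>4,\qquad U(x)=\frac{S(x)-4}{S(x)+2}\in(0,1).$$
At the point $x$ we therefore have $U^2<S(S-4)$. So $4AB=S^2-U^2>4S$, which says that $\Phi(x)<1$.

*Case 2: $B(x)\le1$.* Now $B$ is analytic in $|z|<2/3$, and $B(1/2)<1$. Equation (3) becomes
$$(2A+1)^2=\frac W{1-2z},\qquad W=(1-2z)(2B-1)^2+8z(1-B).$$
The function $W$ is analytic in $|z|<2/3$, with $W(1/2)>0$. The function $A$ is analytic in $|z|<1/2$, so the zeros of $W$ there have even order. Hence $2A+1$ continues to a slightly larger disc, slit radially outward from $1/2$ and from the finitely many zeros of $W$ on $|z|=1/2$.

On this slit disc, the function
$$2A+1-\sqrt{W(1/2)}\,(1-2z)^{-1/2}$$
is bounded. Moving Cauchy's contour onto the slits and the outer circle shows that its coefficients are $O(2^j/j)$. So $a_j\asymp2^j/\sqrt j$ for large $j$. Since $K_j\ge a_j\kappa_0=a_j/2$, any $y\in(1/2,2/3)$ will do. ∎

**Theorem IV.6.** *The tribonacci rule has $H_{\rm SO}(G_n)\asymp1$. Moreover, for every $\theta\in(3/2,2)$ there is an admissible rule with $K_j\asymp\theta^j$, and for this rule*
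$$H_{\rm SO}(G_n)\asymp\begin{cases}N_n^{1-2\log_3\theta},&\theta<\sqrt3,\\ \log N_n,&\theta=\sqrt3,\\ 1,&\theta>\sqrt3.\end{cases}$$
*Thus some self-similar doubling web has $H_{\rm SO}(G_n)\asymp N_n^\gamma$ if and only if $0\le\gamma\le\log_34-1$.*

*Proof.* For the tribonacci rule, $V(z)\to\infty$ as $z\uparrow1/\tau$, where $\tau=1.839\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$. So $D$ has a first positive zero $z_0\in(1/2,1/\tau)$. On $(0,z_0)$ the function $\Phi$ decreases continuously from $\infty$ to $0$. Lemma IV.3(ii) gives
$$K_j\asymp\kappa_j\asymp\theta_0^{\,j}\quad\text{for some }\theta_0>\tau>\sqrt3 .\tag{14}$$
The sum in (9) is therefore bounded.

Now fix $\theta\in(3/2,2)$ and put $x=1/\theta$. For $0\le\xi<(1-x)/(4x-2)$, let
$$T_\xi=\frac{x(1+\xi)}{1-x-2(2x-1)\xi}.$$
The ratio $(T_\xi^2-\xi^2)/(2T_\xi)$ equals $x/(2-2x)<1$ at $\xi=0$ and tends to infinity at the other endpoint. Fix $\xi>0$ at which it equals $1$. We will find $s$ and $k$ as in Lemma IV.4 such that $s$ converges beyond $x$ and
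$$s(x)=\frac{\xi\,x^{-k}}{1-x}.\tag{15}$$
Then $V(x)=\xi$, $D(x)>0$ and $\Phi(x)=1$, so Lemma IV.3(ii) gives $K_j\asymp\theta^j$.

Fix an integer $\ell\ge6/(2-\theta)$, and note that $\ell>12$. For $r\in[3/2,\theta)$, define
$$\sigma_0=1,\qquad\sigma_i=i\quad(1\le i\le\ell),\qquad\sigma_i=\ell r^{i-\ell}\quad(i>\ell).$$
The sum $\sum_i\sigma_ix^i$ is continuous in $r$ and tends to infinity as $r\uparrow\theta$. So for every large $k$, some $r$ makes it equal to the right side of (15).

We round the $\sigma_i$ without changing this sum. Since $x>1/2$, the greedy algorithm writes every number in $[0,\sum_{i>\ell}x^i]$ as $\sum_{i>\ell}e_ix^i$ with $e_i\in\{0,1\}$. Apply it to $\sum_{i>\ell}(\sigma_i-\lfloor\sigma_i\rfloor)x^i$. Put $s_i=\sigma_i$ for $i\le\ell$, and $s_i=\lfloor\sigma_i\rfloor+e_i$ for $i>\ell$. Then (15) holds and $|s_i-\sigma_i|\le1$, so $s$ converges beyond $x$.

For $i>\ell$ we have
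$$s_i-s_{i-1}\ge\tfrac12\sigma_{i-1}-2>0,\qquad\nu_i\ge2(2-\theta)\sigma_{i-1}-6\ge(2-\theta)\sigma_{i-1}.$$
Also $\nu_1=2$, and $\nu_i=2(i-2)$ for $2\le i\le\ell$. Hence $s_i$ is nondecreasing and $\nu\succeq2z$. Furthermore, $s_i\asymp r^i$ for $i\ge0$ and $\nu_i\asymp r^i$ for $i\ge3$, with constants that depend only on $\theta$ and $\ell$. As $r\ge3/2$, a sufficiently large $k$ gives $\nu_{k+i}\ge12s_i+8$ for all $i\ge0$. This implies (11).

The three scalings follow from (9). The last assertion follows from them, the PSFW, and Theorems III.2 and IV.5. ∎

## V. Network Coherence Without Self-Similarity

In this section, we show that the whole range in Theorem III.2 occurs. We insert branches that keep growing but stop adding edges to the hubs.

**Theorem V.1.** *For every integer $t\ge2$ there is a full doubling web such that*
$$H_{\rm SO}(G_n)\asymp1+3^{n-2t}\qquad(n\ge t),$$
*with absolute constants. In particular, $t=2$ gives $H_{\rm SO}(G_n)\asymp N_n$. For every $n\ge2$ and $\eta\in[1,N_n]$, some full doubling web, depending on $n$ and $\eta$, has $H_{\rm SO}(G_n)\asymp\eta$.*

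*Proof.* At step $t$, attach one exceptional vertex $w$ to each side. At step $t+1$, attach vertices $u$ and $u'$ to the two edges created with $w$, one to each. At every later step, let:

- the edges $wu$ and $wu'$ receive two vertices each;
- the four edges from $w,u,u'$ to the hubs receive none;
- every other edge of the branch receive one.

At each vertex of this branch, these numbers sum to its degree, so the degree doubles. Each hub gains two exceptional neighbors at step $t$, two at step $t+1$, and none later.

All other branches grow by the tribonacci rule $(A,B,C)$, but they are attached to the sides according to
$$\widetilde C=C\,\big(1-z^{t-1}(1-2z)(1+z)\big)=C\,\big(1-z^{t-1}+z^t+2z^{t+1}\big).$$
The coefficients of $\widetilde C$ are nonnegative because $c_j$ is nondecreasing. By (5),
$$\widetilde C\,(Y+Z)+2z^t(1+z)=F,$$
so the degrees of the hubs double as well. Since $t\ge2$, each side receives an ordinary branch at step $1$. Hence the web is full.

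An exceptional branch $P$ has $|P|\asymp3^{n-t}$, and at most four edges leave it. The difference of the indicator functions of two such branches shows that $\lambda_2\le4/|P|$. Together with (1) and Theorem III.2, this gives $H_{\rm SO}=\Omega(1+3^{n-2t})$.

For the upper bound we apply (2). There are at most $3^{n-j}$ ordinary vertices of age $j$, so by (10) and (14) they contribute $O(3^n)$. Since $\Gamma\ge\kappa_{n-1}$, the last term of (2) is also $O(3^n)$.

The exceptional branches contain $O(3^{n-t-j})$ vertices of age $j$. Each of them has a branch of size $O(3^j)$ and at most $n-t-j$ ancestors. Using only $K_v\ge2$, their contribution is
$$O\Big(\sum_{j=0}^{n-t}3^{n-t+j}(n-t-j+1)\Big)=O(9^{n-t}).$$
Dividing by $2N_n$ proves the estimate.

As $t$ runs from $2$ to $n$, the quantity $1+3^{n-2t}$ decreases from order $N_n$ to order $1$, by a factor of at most $9$ at each step. This gives the last assertion. ∎

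## VI. Result Analysis

By Lemma III.1, the webs of Sections IV and V agree with the PSFW at every size in their degree sequence, joint degree matrix, clustering coefficients, diameter and set of cycle lengths. Their coherence nevertheless ranges from constant to linear. Scale-free, small-world and loopy structure, even when matched this closely, is therefore not sufficient for sublinear coherence. It does not determine the exponent when the coherence is sublinear either. This qualifies the structural explanation in [1], while leaving the exact formulas there untouched. We do not claim that the webs have equal average distances or equal numbers of cycles of each length.

For self-similar doubling webs, sublinearity does always hold, and (9) identifies the quantity that decides the rate. A vertex of age $j$ carries a branch of order $3^j$ vertices, and is tied to its anchors by the conductance $K_j$. Coherence is bounded exactly when $\sum_j3^j/K_j^2$ converges. The vertex has $2^{j+1}$ edges, but the PSFW obtains from them a conductance of only $2(3/2)^j$. Other rules achieve any growth rate between $3/2$ and $2$, and so cross the threshold $\sqrt3$.

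The reason that the PSFW is extremal is arithmetic. Under any admissible rule, each side receives an odd number of vertices at every step. The PSFW is the only rule that always takes the smallest such number.

## VII. Conclusion

We determined the range of second-order coherence in webs that grow from a triangle by attaching vertices to edges and doubling all degrees. Up to constants, this range runs from $1$ to $N$. Among self-similar doubling webs the possible exponents fill the interval $[0,\log_34-1]$, and only the PSFW attains the upper end. The tribonacci rule gives bounded coherence with the same degrees, degree correlations, clustering, diameter and cycle lengths as the PSFW.

Two questions remain open. One is the typical coherence of a doubling web whose steps are chosen at random. The other is whether Apollonian networks are similarly extremal among degree-doubling networks grown by attaching vertices to triangles.
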